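# Storage capacity of sign-constrained dendritic neurons with correlated Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synapses on the same dendritic branch tend to be active together, whereas capacity calculations for dendritic neurons usually assume independent inputs. We study a neuron with excitatory synapses, pattern-independent inhibition and $D$ layers of monotone dendritic non-linearities. Its inputs are Gaussian, non-negatively correlated within each branch and independent across branches. For every fixed $D$ we determine the optimal storage capacity up to logarithmic factors. We assume that the correlations are not all close to one, that branch inputs have polynomial dynamic range, and that there are at least polylogarithmically many branches. The upper bound covers all tree shapes and all monotone non-linearities. It is attained by saturating dendritic spikes trained with a one-pass gated Hebbian rule. For homogeneous correlations and enough branches, each layer of spikes replaces the normalized input spectrum by its square root. With $N$ synapses on $\sqrt N$ branches and a fixed positive pairwise correlation, one layer of linear or ReLU branches stores at most $N^{1/2+o(1)}$ patterns. The saturating non-linearity measured in pyramidal cells stores $N^{3/4+o(1)}$, and $D$ layers of spikes store $N^{1-2^{-D-1}+o(1)}$.

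---

A branch of a pyramidal cell responds to coincident input with a local spike and then saturates [1]. How much memory does this mechanism provide? Poirazi and Mel addressed the question by counting synaptic arrangements [2]. Statistical physics addresses it through the capacity of tree committee machines, and finds modest gains. For threshold units the gain over a perceptron is at most logarithmic in the number of branches [3]. For wide trees with continuous activations, replica calculations give a constant factor [4–6].

Lauditi et al. [7] brought this model closer to biology by imposing excitatory weights and using the non-linearity measured in [1]. Their replica-symmetric calculation favours saturating functions over the ReLU. They leave two extensions open: inputs that are correlated within a branch, as observed experimentally [8], and several layers of dendritic integration.

Correlations between input lines do not change the capacity of an unconstrained perceptron [9], because the weights can undo them. Excitatory weights cannot cancel a fluctuation shared by their inputs. The sign-constrained studies [10,11] concern linear neurons and focus on correlations between patterns. Sigmoidal branches are known to suit correlated inputs in estimation [12] and, numerically, in covariance discrimination [13]. To our knowledge, their storage capacity for such inputs has not been determined.

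Here we treat both extensions rigorously for Gaussian inputs, up to logarithmic factors and under the assumptions of Section I. With correlations, the shape of the non-linearity and the depth of the tree can change the *exponent* of the capacity. This gives a precise form to the suggestion of Zavatone-Veth and Pehlevan [5] that the sharpness of dendritic spikes benefits storage.

## I. Single neuron model

The neuron has $K$ branches with $n$ synapses each, and $N=Kn$. As in [7], the input to branch $l$ is

$$
\lambda_l=\frac1{\sqrt n}\sum_{i=1}^nW_{li}\,\xi_{li}-\sqrt n\,\theta_d,\qquad W_{li}\ge0, \tag{1}
$$

and the two-layer neuron fires when $\sum_l g(\lambda_l)>K\theta_s$. The thresholds represent inhibition.

### Dendritic trees and non-linearities

A *neuron of depth $D$* is a rooted tree with the $K$ branches as leaves at height $1$ and the soma at height $D+1$. The potentials are $S_l=\lambda_l$ at the leaves and

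$$
S_v=\sum_{c\text{ child of }v}g_c(S_c) \tag{2}
$$

elsewhere. The output is $+1$ if the somatic potential exceeds $K\theta_s$, and $-1$ otherwise.

The tree and the non-decreasing functions $g_c:\mathbb R\to\mathbb R$ are arbitrary, but are fixed before the data are drawn. These functions absorb internal thresholds and couplings. The model of [7] has $D=1$.

We call a non-decreasing $g:\mathbb R\to[0,1]$ *saturating* if $\int|g-\Theta|<\infty$, where $\Theta$ is the Heaviside step. The step, the saturating ReLU and the Polsky function of [7] are examples.

### Correlated inputs and learning task

The vectors $\xi_l^\mu\in\mathbb R^n$, for $\mu\le P$ and $l\le K$, are independent Gaussians with mean $f\mathbf 1$ and covariance $\Sigma$, where $f>0$ is fixed. The matrix $\Sigma$ has unit diagonal and non-negative entries, at least one of which is below a fixed number smaller than $1$. It is otherwise arbitrary and may depend on $N$. The labels $y^\mu=\pm1$ are independent of each other and of the inputs, and equal $+1$ with a fixed probability in $(0,1)$.

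The data are *stored* if all $P$ outputs are correct. Learning may choose the weights, the somatic threshold and a separate threshold for each branch. We require polynomial dynamic range: on a fresh pattern, each $\lambda_l$ has mean in $[-N^B,N^B]$ and standard deviation in $[N^{-B},N^B]$, for an arbitrary fixed $B\ge7$.

### Scaling conventions

Put $L=\ln N$. We let $N\to\infty$ with $D$ fixed and $K\ge L^8$.

The letter $C$ denotes constants that may change from line to line. We write $X\lesssim Y$ if $X\le L^CY$ for large $N$, with an exponent depending only on $D$. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$ hold. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-L^2/C}$. All estimates are uniform in $\Sigma$, in the tree and, for upper bounds, in the functions $g_c$.

### Effective dimension of a branch

Write $\xi_l=f\mathbf 1+\Sigma^{1/2}x_l$ with $x_l$ standard Gaussian. In these coordinates the weights lie in the cone $\mathcal C=\Sigma^{1/2}\mathbb R_+^n$. Let $V$ be its set of unit vectors. The allowed rotations of size at most $\varepsilon$ around $a\in V$ form the convex set

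$$
T(a,\varepsilon)=\{u\perp a:\ a+u\in\mathcal C,\ |u|\le\varepsilon\}.
$$

With $G$ standard Gaussian in $\mathbb R^n$, define

$$
\omega(\varepsilon)=\sup_{a\in V}\mathbb E\max_{u\in T(a,\varepsilon)}\langle G,u\rangle,\qquad
d(\varepsilon)=\frac{\omega(\varepsilon)^2}{\varepsilon^2},\qquad
r=\max_{w\ge0,\,w\ne0}\frac{\|w\|_1^2}{w^{\mathsf T}\Sigma w}. \tag{3}
$$

Thus $d(\varepsilon)\le n$ counts the directions available at resolution $\varepsilon$, while $r$ counts the effectively independent inputs of a branch. The first is a local version of the statistical dimension of a cone [14].

### Learning algorithm

All branches start from one direction $a\in V$, and a resolution $\varepsilon$ is chosen. Neither choice depends on the data.

1. Present each pattern once. Set $\Gamma_l^\mu=1$ if branch $l$ and all compartments between it and the soma are close to threshold, and $\Gamma_l^\mu=0$ otherwise.
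2. Accumulate $h_l=\sum_\mu\Gamma_l^\mu\,y^\mu\,(x_l^\mu)^\perp$, where $\perp$ denotes the component orthogonal to $a$.
3. Move branch $l$ to the direction $a+u(h_l)$, where $u(h)$ maximizes $\langle h,u\rangle$ over $T(a,\varepsilon)$.

Appendix B specifies "close to threshold". Step 2 multiplies a teaching signal, a dendritic signal and a presynaptic signal, as in the three-factor rule of [7]. Restricting learning to branches near threshold goes back to least-action rules [3].

## II. Storage capacity

### Analytical methods

A heuristic count explains the result for $D=1$. A rotation by $\varepsilon$ affects a spiking branch on only $\varepsilon P$ patterns. With $d(\varepsilon)$ directions available, the branch can shift each of them by about $\varepsilon\sqrt{d(\varepsilon)/(\varepsilon P)}$. This shift, capped at $\varepsilon$, is also the bias of its output toward the label. Storage needs a bias of $K^{-1/2}$, which gives $P\le K\varepsilon d(\varepsilon)$ and $\varepsilon\ge K^{-1/2}$. A linear branch must spread its effort over all $P$ patterns, and gives only $K\varepsilon^2d(\varepsilon)$.

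The main difficulty is to show that no other monotone dendrite does better. It could combine rare spikes, very unequal couplings and many scales of response. In Appendix C we bound each compartment by an *envelope* computed from coarsely rounded weights. The envelope has nearly the law of the true potential, and learning can push only a controlled number of patterns above it.

The precision of the envelope passes from $\eta$ to $\sqrt\eta$ at each layer. This is the exponent in Peres's theorem on the noise stability of weighted majority [15]. Here it has to hold for perturbations chosen after seeing the data.

### Critical capacity

**Theorem 1.** *Under the assumptions of Section I, let $D\ge1$ and*

$$
P_D=K\max_{K^{-1/2}\le\varepsilon\le1}\varepsilon^{\,2^{1-D}}\,d(\varepsilon). \tag{4}
$$

*There is a constant $C=C(D)$ with the following properties.*

*(i) If $P\ge P_DL^C$, then for every neuron of depth $D$ the probability that the data can be stored tends to zero.*

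*(ii) If $P\le P_DL^{-C}$, there is a neuron of depth $D$ with step non-linearities for which the one-pass rule stores the data with probability tending to one. Any fixed saturating function, used at polynomially large gain, can replace the step.*

*(iii) For $D=1$, the neuron in (ii) can be the two-layer model (1) with any fixed saturating $g$, with $\theta_s=1/2$, and with any common threshold $0<\theta_d\le N$ such that $\sqrt{Kr/n}=O(\theta_d)$.*

In particular, up to logarithmic factors, the measured dendritic non-linearity is optimal among all monotone functions, for every admissible $\Sigma$.

### Dependence on the input spectrum

Call $\Sigma$ *homogeneous* if it is invariant under a group of permutations acting transitively on the $n$ synapses. Uniform correlations, equal-sized assemblies and circulant correlations are examples. Let $\Lambda_1\ge\dots\ge\Lambda_n$ be its eigenvalues, and put $\rho_i=\Lambda_i/\Lambda_1$.

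**Theorem 2.** *If $\Sigma$ is also homogeneous, then $r=\sum_i\rho_i$, and $d(\varepsilon)\approx\sum_i\min(1,\rho_i/\varepsilon^2)$ for $\varepsilon\le1$. Consequently*

$$
P_D\approx K\sum_{i=1}^n\min\left(\rho_i^{\,2^{-D}},\ K^{1-2^{-D}}\rho_i\right). \tag{5}
$$

When $K\rho_i\ge1$ for every non-zero $\rho_i$, the capacity per branch is $\sum_i\rho_i^{1/2}$ with one layer of spikes, $\sum_i\rho_i^{1/4}$ with two, and so on.

## III. Role of saturation and depth

### Convex branches give no polynomial gain

**Theorem 3.** *Under the assumptions of Section I, let $D=1$ and let every $g_l$ be convex and non-decreasing. If $P\ge KrL^C$, for a suitable absolute $C$, the probability that the data can be stored tends to zero. For homogeneous $\Sigma$, the linear neuron stores $Kr/L^2$ patterns with probability tending to one.*

The upper bound covers linear, ReLU, softplus and exponential branches. For homogeneous inputs, the linear capacity $K\sum_i\rho_i$ is the case $D=0$ of (5).

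### Uniform correlations

**Corollary.** *Suppose all pairs of inputs on a branch have the same fixed correlation $\chi\in(0,1)$. Up to logarithmic factors, the linear neuron has capacity $K$, and the best neuron of depth $D$ has capacity*

$$
K\min(n,K)^{1-2^{-D}} .
$$

*If $K\le n$, the two-layer Polsky neuron with $\theta_s=1/2$ and any fixed $\theta_d>0$ has capacity $K^{3/2}$, up to logarithmic factors.*

*Proof.* Here $\rho_1=1$, and the other $\rho_i$ equal $(1-\chi)/(1+(n-1)\chi)$, which is of order $1/n$. Also $1\le r\le1/\chi$. Apply Theorems 1–3. ∎

For $K=n=\sqrt N$, the proportion used for pyramidal cells in [7], the capacities are as follows.

| Dendrite | Patterns stored, up to logarithmic factors |
|---|---|
| Linear | $N^{1/2}$ |
| One convex layer, such as ReLU | at most $N^{1/2}$ |
| One saturating layer | $N^{3/4}$ |
| Two saturating layers, best tree | $N^{7/8}$ |
| $D$ saturating layers, best tree | $N^{1-2^{-D-1}}$ |

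## IV. Conclusions and future directions

For independent inputs, (5) gives $P_D\approx N$ at every depth, so dendrites can change the capacity only by logarithmic factors. Shared input fluctuations confine excitatory weights to a narrow cone, and a linear neuron then loses most of its capacity. Dendritic spikes recover a polynomial part of the loss, because each branch needs to learn only the patterns that bring it close to threshold.

The results have several limits. They determine exponents, and the logarithmic factors are too large for numerical predictions at $N=10^4$. The inputs are Gaussian, whereas those of [7] are binary. We do not claim the same exponents for correlated binary inputs, whose shared fluctuations are bounded. We impose no margin and no recall noise. Theorem 3 covers one convex layer only.

Finally, inhibition is independent of the pattern, as in [7]. Inhibition that tracks the shared fluctuation of each branch would remove part of that fluctuation. It would be interesting to determine how precise such inhibition must be to make dendritic spikes unnecessary for storage.

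## Appendix A: Geometry of a branch

Throughout the appendices we use standard concentration, symmetrization and contraction inequalities, and Sudakov's minoration, as found in [16].

The function $\omega$ is non-decreasing. Since $T(a,\varepsilon)$ is convex and contains $0$, the function $d$ is non-increasing. For $a,e\in V$,

$$
a+\tfrac12e^\perp=\left(1-\tfrac12\langle a,e\rangle\right)a+\tfrac12e\in\mathcal C,
$$

so $e^\perp/2\in T(a,\min(1,|e-a|))$. Applying this to two inputs whose correlation is bounded away from $1$ gives $d(\varepsilon)\ge1/C$ for $\varepsilon\le2$. It also gives

$$
\mathbb E\sup_{e\in V,\,|e-a|\le\varepsilon}\langle G,e-a\rangle\le2\omega(\varepsilon)+\varepsilon\le C\varepsilon\sqrt{d(\varepsilon)}\qquad(\varepsilon\le2). \tag{A1}
$$

**Lemma 1.** *For each dyadic $\varepsilon\in[1/N,1]$ there is an $\varepsilon$-net $V_\varepsilon\subset V$ with $\ln|V_\varepsilon|\le CL\,d(\varepsilon)$. If $P\le N^2$, the following holds except with negligible probability. For all such $\varepsilon$, all $l$, all $a\in V_\varepsilon$ and all $e\in V$ with $|e-a|\le\varepsilon$, at most $d(\varepsilon)$ patterns satisfy $|\langle e-a,x_l^\mu\rangle|>L\varepsilon$.*

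*Proof.* By (A1) and Sudakov's inequality, the part of $V$ within $2\varepsilon$ of one of its points has an $\varepsilon$-net of size $e^{Cd(\varepsilon)}$. Iterating over dyadic scales gives $V_\varepsilon$.

Let $m=\lceil d(\varepsilon)\rceil$. If $m$ patterns satisfy the inequality, some signed sum of them, divided by $\sqrt m$, has inner product above $L\varepsilon\sqrt m$ with $e-a$. For fixed patterns and signs, this normalized sum is standard Gaussian. By (A1) and Gaussian concentration, such an $e$ exists with probability at most $e^{-L^2m/8}$. There are only $e^{CLm}$ choices of patterns, signs, $a$ and $l$, and $O(L)$ scales. ∎

### Proof of Theorem 2

Homogeneity and non-negativity make $\mathbf 1$ a top eigenvector. Hence $w^{\mathsf T}\Sigma w\ge\Lambda_1\|w\|_1^2/n$ for $w\ge0$, with equality at $w=\mathbf 1$. This gives $r=n/\Lambda_1=\sum_i\rho_i$. Every matrix that commutes with the permutation group has constant diagonal, a fact we use twice.

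*Upper bound on $d$.* Let $\Pi$ project onto the eigenspaces with $\rho_i>\varepsilon^2$. Each $u\in T(a,\varepsilon)$ equals $\Sigma^{1/2}(w-w')$ with $\|w\|_1+\|w'\|_1\le3\sqrt r$. Therefore

$$
\langle G,u\rangle\le\varepsilon|\Pi G|+3\sqrt r\,\|\Sigma^{1/2}(I-\Pi)G\|_\infty .
$$

The coordinates in the last norm have variance $r^{-1}\sum_{\rho_i\le\varepsilon^2}\rho_i$. Taking expectations gives $d(\varepsilon)\le CL\sum_i\min(1,\rho_i/\varepsilon^2)$.

*Lower bound on $d$.* Take $a=\mathbf 1/\sqrt n$. Let $R$ act by $\min(1,\rho_i/\varepsilon^2)$ on eigenvectors orthogonal to $a$, and let $Ra=0$. Put $d'=\operatorname{tr}R$. If $d'>0$, set

$$
u=\frac{\varepsilon\,RG}{L\sqrt{d'}} .
$$

The coordinates of $\Sigma^{-1/2}RG$, defined with the pseudo-inverse, have variance at most $d'/(n\Lambda_1\varepsilon^2)$. Except with negligible probability, therefore, $|u|\le\varepsilon$ and $\|\Sigma^{-1/2}u\|_\infty\le(n\Lambda_1)^{-1/2}$. Since $a=\Sigma^{1/2}\mathbf 1/\sqrt{n\Lambda_1}$, we then have $u\in T(a,\varepsilon)$.

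The variable $\langle G,RG\rangle$ has mean $d'$ and second moment at most $3d'^2$. Thus $\omega(\varepsilon)\ge\varepsilon\sqrt{d'}/(2L)$. Together with $d\ge1/C$, this gives $d(\varepsilon)\gtrsim d'+1$, as required.

Finally, the maximum in (4) and the sum over $i$ can be exchanged at the cost of a factor $CL$, since there are $O(L)$ dyadic scales. Maximizing each term separately gives (5). ∎

## Appendix B: Learning algorithm

We prove parts (ii) and (iii) of Theorem 1.

### 1. The tree and the gates

Because $\omega$ is non-decreasing, restricting (4) to $\varepsilon\ge L^4K^{-1/2}$ loses at most a factor $L^8$. Fix a maximizing $\varepsilon$ in this range. Choose $a$ attaining at least half of the supremum defining $\omega=\omega(\varepsilon)$. Put

$$
\eta_j=\eta_j(\varepsilon)=\varepsilon^{2^{1-j}},\qquad\text{so that }\eta_{j+1}=\sqrt{\eta_j}.
$$

Nodes at height $j+1$ have $k_j$ children. For $j<D$, let $k_j$ be the largest odd integer not exceeding $1/\eta_j$. Then $k_1\cdots k_{D-1}\le\varepsilon^{-2}\le K$. Let $k_D=\lfloor K/(k_1\cdots k_{D-1})\rfloor$. Any remaining branches are given zero coupling.

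We code spikes by $\pm1$. A branch outputs the sign of its field, and every other node takes a majority. Let $z_l=\langle a,x_l\rangle$, and let $b_v$ be the output of node $v$ before learning.

A branch is *critical* if $|z_l|\le\varepsilon$. A node at height $j+1\le D$ is critical if $|\sum_cb_c|\le L^{3j}$. We set $\Gamma_l=1$ when $l$ and all its ancestors below the soma are critical.

Given everything under one of its children, a node at height $j+1$ is critical with probability at most $CL^{3j}k_j^{-1/2}\le CL^{3j}\eta_{j+1}$. Hence

$$
\Pr(\Gamma_l=1)\lesssim\eta_1\cdots\eta_D=\varepsilon^2/\eta_D .
$$

Put $m=K\omega^2/L^3\ge L^5/C$. If $P\le K\eta_Dd(\varepsilon)L^{-C}$, Chernoff's bound shows that every branch gates at most $m-1$ patterns, except with negligible probability.

### 2. The bias of one branch

Fix a pattern $\mu$. By symmetry assume $y^\mu=+1$, and drop its index. Condition on the labels and on the initial fields of the other patterns, assuming that each branch gates at most $m-1$ of them.

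Let $h_l^0$ be the Hebbian sum without $\mu$, and let $h_l^1=h_l^0+x_l^\perp$. Define two hypothetical outputs:

- $o_l^0$ is the output obtained with $u(h_l^0)$;
- $o_l^1$ is the output obtained with $u(h_l^1)$ if $|z_l|\le\varepsilon$, and equals $o_l^0$ otherwise.

The triples $(b_l,o_l^0,o_l^1)$ are independent over $l$. Since $u(h_l^0)$ is independent of $x_l$ and has norm at most $\varepsilon$, we have $\Pr(o_l^i\ne b_l)\le2\varepsilon$ for $i=0,1$.

Let $m_l\le m$ be the number of terms in $h_l^1$. Then $x_l^\perp=h_l^1/m_l+\zeta$, where $\zeta$ is a centred Gaussian vector, independent of $h_l^1$, with covariance at most the identity. On $\{|z_l|\le\varepsilon\}$, the field defining $o_l^1$ is

$$
z_l+\langle u,\zeta\rangle+\delta,\qquad u=u(h_l^1),\quad \delta=\langle u,h_l^1\rangle/m_l\ge0 .
$$

Without $\delta$, the mean of $o_l^1$ would vanish by symmetry. Given $h_l^1$, we have $|\langle u,\zeta\rangle|\le\varepsilon/2$ with probability at least $1/3$. In that case $\delta$ changes the output from $-1$ to $+1$ on an interval of values $z_l\in[-\varepsilon,\varepsilon]$ of length $\min(\delta,\varepsilon/2)$. So $\mathbb Eo_l^1\ge\mathbb E\min(\delta,\varepsilon)/C$.

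The variable $\delta$ has the law of $M/\sqrt{m_l}$, where $M=\max_{u\in T(a,\varepsilon)}\langle G,u\rangle$. If $\varrho$ is the largest norm in $T(a,\varepsilon)$, then $\operatorname{Var}M\le\varrho^2$ and $\mathbb EM\ge\varrho/\sqrt{2\pi}$. The Paley–Zygmund inequality gives $\Pr(M\ge\omega/4)\ge1/C$. For large $N$, therefore,

$$
\mathbb Eo_l^1\ge\frac1C\min\left(\varepsilon,\frac{\omega}{\sqrt m}\right)\ge\beta:=\frac L{\sqrt K}. \tag{B1}
$$

### 3. Propagation to the soma

Propagate $o^0$ and $o^1$ up the tree by majority. We claim that $\Pr(o_v^i\ne b_v)\le CL^{3j-3}\eta_j$ at each height $j\le D$. This holds at $j=1$. If it holds at $j<D$, then fewer than $L^{3j}/2$ children of a node at height $j+1$ have $o_c^i\ne b_c$, except with negligible probability. The node can then change only if it is critical. This proves the claim. It also shows that, except with negligible probability,

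$$
o_v^0=o_v^1=b_v\quad\text{at every non-critical node of height }2,\dots,D. \tag{B2}
$$

On this event, the actual output of $v$ is at least $o_v^1$ whenever all proper ancestors of $v$ below the soma are critical. For a branch there is equality. For a critical node, the statement follows from that for its children by monotonicity. Under a non-critical node all gates are closed, so its output is $o_v^0=o_v^1$. In particular, the somatic sum is at least the sum of $o_c^1$ over the children of the soma.

For odd $k$, the majority of $k$ independent signs with means at least $t\ge0$ has mean at least $\min(1,t\sqrt k)/C$. Since $\beta\le\varepsilon$, the variables $o_c^1$ at height $D$ have means at least $\beta\sqrt{k_1\cdots k_{D-1}}/C$. By Hoeffding's inequality, their sum is positive except with probability $e^{-K\beta^2/C}$, which is negligible. A union bound over $\mu$ shows that all patterns are stored.

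### 4. Weights and saturating functions

Choose $w\ge0$ with $\Sigma^{1/2}w=a+u(h_l)$, and put $W_l=n\theta_dw/(f\|w\|_1)$. Then $\lambda_l$ is a positive multiple of $\tau_l=\langle a+u(h_l),x_l\rangle$. On a fresh pattern, its mean is zero and its standard deviation lies between $\theta_d\sqrt{n/r}/f$ and $\theta_d\sqrt n/f$. With spikes coded by $\{0,1\}$, a majority is $\Theta(S-k_j/2)$.

On a training pattern, $\tau_l$ equals $z_l$ plus one of two quantities independent of $z_l$. It therefore has density at most $1$.

Now let $g$ be saturating, so that $|g(t)-\Theta(t)|\le C/|t|$. Since $P\le N$, with probability tending to one all training fields satisfy $|\tau_l|\ge N^{-3}$. Take $\theta_d=N^6$, and use $g(N^6(S-k_j/2))$ at internal nodes. Each output then differs from the corresponding step by $O(N^{-3})$, and no decision changes. This proves (ii).

For (iii), the factor multiplying $\tau_l$ is at least $\sqrt K/C$. The density bound gives $\mathbb E|g(\lambda_l)-\Theta(\lambda_l)|\le C/\sqrt K$. For $D=1$ the step outputs are exactly the $o_l^1$. By (B1), the conditionally independent variables $2g(\lambda_l)-1$ have means at least $\beta/2$, and Hoeffding's inequality applies as before. ∎

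## Appendix C: Upper bound for monotone trees

We prove Theorem 1(i). The argument uses chaining with brackets, in the spirit of [17]. "Half-line" means an upper half-line, open or closed, possibly empty or all of $\mathbb R$. The vector $Z$ is standard Gaussian in $\mathbb R^K$.

### 1. Two inequalities

**Lemma 2.** *Multiply the laws of independent random variables by densities $1+\varphi_c$, where $|\varphi_c|\le\delta$, $\sum_c\mathbb E\varphi_c^2\le\delta^2$ and $\delta\le L^{-3}$. An event of original probability $p$ has new probability at most $p+2L^2\delta\min(p,1-p)+\mathrm{negl}$.*

*Proof.* Under either law, $\sum_c\ln(1+\varphi_c)$ has mean and variance $O(\delta^2)$, and its terms are $O(\delta)$. By Bernstein's inequality it lies in $[-L^2\delta,L^2\delta]$ except with negligible probability. Apply this to the event and to its complement. ∎

We also use Talagrand's inequality in the form of Klein and Rio [18, Theorem 1.1]. Let $F=\max_\pi\sum_iU_i^\pi$ over finitely many $\pi$, where the $U_i^\pi\in[-1,1]$ are centred and the families $(U_i^\pi)_\pi$ are independent over $i$. If every sum has variance at most $\mathsf v$, then

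$$
\Pr(F\ge\mathbb EF+t)\le\exp\left(-\frac{t^2}{2\mathsf v+4\,\mathbb EF+3t}\right). \tag{C1}
$$

### 2. Rounding gains and thresholds

Deleting patterns can only help storage, so we may assume $P\le N^2$. Suppose the data are stored. One of the two outputs has probability at most $1/2$ on a fresh pattern. We treat the case where it is $+1$. The other case follows by changing the sign of the $x_l$ and of all potentials, which replaces $g_c(t)$ by $-g_c(-t)$.

Keep only the patterns with label $+1$, and call their number $P$ again. With probability tending to one this changes $P$ by a bounded factor, and all $|x_l^\mu|\le N$.

Write $\lambda_l=\gamma_lz_l+\nu_l$, where $z_l=\langle e_l,x_l\rangle$ and $e_l\in V$. Let $\varepsilon_0$ be the largest dyadic number not exceeding $K^{-1/2}L^{-2}$. Round $(\gamma_l,\nu_l)$ to a point $(\gamma_l',\nu_l')$ on a grid of mesh $N^{-B-3}$. For $|z_l|\le N$, this has less effect than shifting $z_l$ by $\varepsilon_0$.

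The *rounded neuron* has branch inputs $\gamma_l'(z_l+2L\varepsilon_0)+\nu_l'$. Absorb these affine maps into the $g_l$, so that from now on $S_l(z)=z_l$. Write $S(z)$ for its somatic potential. A subtree with $K_v$ branches has at most $e^{CLK_v}$ roundings.

Shifting $Z$ by $3L\varepsilon_0\mathbf 1$ changes its law by $O(1/L)$ in total variation. By monotonicity, the rounded neuron therefore fires with probability at most $0.55$. Let $I$ be the largest half-line with $\Pr(S(Z)\in I)\le0.55$. It depends only on the rounding. Monotonicity also gives

$$
S(z^{\mu,*})\in I\quad\text{for every }\mu,\qquad z^{\mu,*}:=z^\mu-L\varepsilon_0\mathbf 1. \tag{C2}
$$

For dyadic $\varepsilon\le1$, let $e_l^\varepsilon$ be the point of $V_{\max(\varepsilon,\varepsilon_0)}$ nearest to $e_l$. Put

$$
z_l^{\mu,\varepsilon}=\langle e_l^\varepsilon,x_l^\mu\rangle,\qquad\bar d(\varepsilon)=d(\max(\varepsilon,\varepsilon_0)).
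$$

Then $|e_l^\varepsilon-e_l^{\varepsilon'}|\le2\varepsilon$ for $\varepsilon'\le\varepsilon$. By Lemma 1, for each $l$ and $\varepsilon$,

$$
z_l^{\mu,*}\le z_l^{\mu,\varepsilon}+L\varepsilon\quad\text{for all but }\bar d(\varepsilon)\text{ patterns}. \tag{C3}
$$

### 3. Envelopes

A *scale* is a dyadic number between $N^{-2^{D+1}}$ and $L^{-C_*}$. The constant $C_*$ is taken large enough for every application of Lemma 2 below. None of the other exponents in this subsection depends on it.

Recall that $\eta_j(\varepsilon)=\varepsilon^{2^{1-j}}$. For a node $v$ at height $j$ with $K_v$ branches under it, put

$$
H_v(\varepsilon)=K_v\max_{\varepsilon'\le\varepsilon}\left(\frac{\eta_j(\varepsilon')}{\eta_j(\varepsilon)}\right)^2\bar d(\varepsilon').
$$

**Proposition.** *For every rounding, node $v$ at height $j$ and scale $\varepsilon$, there is a deterministic function $S_v^\varepsilon\ge S_v$ of the fields under $v$, depending only on the rounding under $v$, with the following properties.*

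*(a) If $A$ is a half-line and $p=\Pr(S_v(Z)\in A)$, then*

$$
\Pr(S_v^\varepsilon(Z)\in A)\le p+L^C\eta_j(\varepsilon)\min(p,1-p)+\mathrm{negl}.
$$

*(b) Let $(Z_l,Z_l')$ be independent centred Gaussian pairs with unit variances and $\mathbb E(Z_l-Z_l')^2\le4\varepsilon^2$. Then $\Pr(S_v(Z')>S_v^\varepsilon(Z))$ is negligible.*

*(c) Call $\mu$ exceptional if $S_v(z^{\mu,*})>S_v^\varepsilon(z^{\mu,\varepsilon})$. Except with negligible probability, simultaneously for all roundings, directions and scales, the number of exceptional patterns is $\lesssim H_v(\varepsilon)$.*

*Proof.* At a branch take $S_l^\varepsilon=z_l+L\varepsilon$. Properties (a) and (b) are Gaussian tail estimates, and (c) is (C3).

Let $v$ have height $j+1$, and assume the proposition for its children. Fix a rounding and a scale $\varepsilon$, and write $\eta=\eta_j(\varepsilon)$. Since $g_c$ is monotone, $X_c=g_c(S_c)$ and $X_c^\varepsilon=g_c(S_c^\varepsilon)$ inherit (a)–(c). Subtracting constants, assume that $0$ is a median of each $X_c(Z)$.

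**Construction.** Let $X_c'$ be an independent copy of $X_c=X_c(Z)$, and define

$$
\mathcal A(s)=\sum_c\mathbb E\min\left(1,\frac{(X_c-X_c')^2}{s^2}\right).
$$

This function is continuous and decreases to $0$. Choose $s>0$ with $\mathcal A(s)=1/\eta$ if possible, and take $s=0$ otherwise. Let $[t]_s$ denote $t$ clipped to $[-s,s]$, and put $\pi_c=\Pr(|X_c|>s)$. The median property gives

$$
\sum_c\pi_c\le2/\eta,\qquad\sum_c\mathbb E[X_c]_s^2\le2s^2/\eta. \tag{C4}
$$

We apply the children's envelopes only to the large part of their outputs:

$$
Y_c=[X_c]_s+X_c^\varepsilon-[X_c^\varepsilon]_s,\qquad S_v^\varepsilon=\sum_cY_c+\kappa s .
$$

Here $\kappa\ge L^2$ is a power of $L$, fixed in the proofs of (b) and (c). Both $[t]_s$ and $t-[t]_s$ are non-decreasing, so $X_c\le Y_c\le X_c^\varepsilon$. Moreover, whenever $X_c(z')\le X_c^\varepsilon(z)$ for all $c$,

$$
S_v(z')-S_v^\varepsilon(z)\le\Delta(z',z)-\kappa s,\qquad\Delta(z',z):=\sum_c\big([X_c(z')]_s-[X_c(z)]_s\big). \tag{C5}
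$$

**Proof of (a).** Put $p_c(t)=\Pr(X_c>t)$. If $-s\le t<s$, the event $X_c\le t<Y_c$ requires $X_c\le s<X_c^\varepsilon$ or $X_c<-s\le X_c^\varepsilon$. For other $t$, we have $\min(p_c(t),1-p_c(t))\le\pi_c$. Property (a) for the child therefore gives, with some $\eta'\lesssim\eta$,

$$
\Pr(Y_c>t)\le\psi_c(p_c(t))+\mathrm{negl},\qquad\psi_c(p)=p+\eta'\min(p,1-p,\pi_c).
$$

Represent $X_c$ as a non-increasing function of a uniform variable. Giving that variable the density $\psi_c'$ produces a variable with tail $\psi_c(p_c(t))$. It can be coupled to dominate $Y_c$, except with negligible probability.

The density $\psi_c'$ differs from $1$ by at most $\eta'$, on a set of measure at most $2\pi_c$. By (C4), Lemma 2 applies with $\delta=2\eta'/\sqrt\eta\lesssim\sqrt\eta$. Thus replacing $\sum_cX_c$ by $\sum_cY_c$ raises the probability $p$ of a half-line by at most $L^C\sqrt\eta\min(p,1-p)+\mathrm{negl}$.

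It remains to prove the same for adding $\kappa s$ to $\sum_cX_c$, when $s>0$. This is a relative form of the Kolmogorov–Rogozin inequality; related bounds for half-spaces appear in [19]. Independently for each $c$, replace $X_c$ by $X_c'$ with probability

$$
4\kappa\eta\,\min\big(1,(X_c'-X_c)_+/s\big).
$$

The resulting increments are non-negative. After division by $s$ and truncation at $1$, their total mean is $2\kappa\eta\,\mathcal A(s)=2\kappa$. By Chernoff's bound, the sum increases by at least $\kappa s$ except with probability $e^{-\kappa/4}$.

The new law has density $1+4\kappa\eta\,\mathbb E[t-X_c']_s/s$ at the point $t$, relative to the old one. Lemma 2 applies with $\delta=4\kappa\sqrt\eta$. Composing the two estimates proves (a), since $\eta_{j+1}=\sqrt\eta$.

**Proof of (b).** If $s=0$, both (b) and (c) follow from (C5) and $\sum_cH_c(\varepsilon)\le H_v(\varepsilon)$. Assume $s>0$, and define

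$$
q_c(t)=\min(p_c(t),1-p_c(t))+N^{-20},\qquad J_c=\int_{-s}^s\sqrt{q_c(t)}\,dt .
$$

Chebyshev's inequality gives $J_c\lesssim(\mathbb E[X_c]_s^2)^{1/2}+sN^{-10}$. Hence

$$
\sum_cJ_c^2\lesssim s^2/\eta. \tag{C6}
$$

Consider a pair $Z,Z'$ as in (b) at any scale $\varepsilon'$. The variables $X_c(Z)$ and $X_c(Z')$ have the same law, so (a) and (b) for the child give

$$
\Pr\big(\mathbb 1\{X_c(Z')>t\}\ne\mathbb 1\{X_c(Z)>t\}\big)\lesssim\eta_j(\varepsilon')\,q_c(t). \tag{C7}
$$

The same bound holds with $X_c^{\varepsilon'}(Z)$ in place of $X_c(Z')$.

Now use $[X]_s=-s+\int_{-s}^s\mathbb 1\{X>t\}\,dt$. The terms of $\Delta(Z',Z)$ are independent, centred and bounded by $2s$. By Minkowski's inequality and (C7), their variances are $\lesssim\eta J_c^2$, and these sum to $\lesssim s^2$. For $\kappa$ a large enough power of $L$, Bernstein's inequality and (C5) prove (b).

**Proof of (c).** Put $m=\lceil H_v(\varepsilon)\rceil$ and $m_c=K_cH_v(\varepsilon)/K_v$. The definition of $H$ gives, for $\varepsilon'\le\varepsilon$,

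$$
K_c\,\bar d(\varepsilon')\le H_c(\varepsilon')\le\frac{\eta\,m_c}{\eta_j(\varepsilon')}. \tag{C8}
$$

In particular, the children together have $\lesssim m$ exceptional patterns at scale $\varepsilon$. We will show that every set $\mathcal M$ of $m$ patterns satisfies

$$
\sum_{\mu\in\mathcal M}\Delta(z^{\mu,*},z^{\mu,\varepsilon})\lesssim ms, \tag{C9}
$$

with an exponent independent of $\kappa$. For large enough $\kappa$, fewer than $m$ patterns then have $\Delta>\kappa s$, and (C5) gives (c).

For each $c$ and $t$, let $\varepsilon_c(t)$ be the largest scale $\varepsilon'\le\varepsilon$ such that

$$
\eta_j(\varepsilon')^2\le\frac{\eta\,m_c}{m\,q_c(t)} .
$$

Such a scale exists. Indeed, if $\varepsilon$ itself fails the condition, then $\eta>m_c/(mq_c(t))\ge1/(CN)$, so the smallest scale satisfies it. Put $B_c(t)=m_c+\sqrt{\eta\,m\,m_c\,q_c(t)}$. At $\varepsilon'=\varepsilon_c(t)$,

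$$
\frac{\eta\,m_c}{\eta_j(\varepsilon')}\le2B_c(t),\qquad m\,\eta_j(\varepsilon')\,q_c(t)\le B_c(t). \tag{C10}
$$

By Cauchy–Schwarz and (C6),

$$
\sum_c\int_{-s}^sB_c(t)\,dt\lesssim ms. \tag{C11}
$$

Define

$$
U_{c\mu}=\int_{-s}^s\Big(\mathbb 1\{X_c^{\varepsilon_c(t)}(z^{\mu,\varepsilon_c(t)})>t\}-\mathbb 1\{X_c(z^{\mu,\varepsilon})>t\}\Big)\,dt .
$$

By (c) for the children, together with (C8), (C10) and (C11), the left side of (C9) exceeds $\sum_c\sum_{\mu\in\mathcal M}U_{c\mu}$ by $\lesssim ms$. This last sum depends on the directions only through finitely many net points.

Fix $\mathcal M$, $c$ and $t$. Telescope the integrand through the $O(L)$ scales from $\varepsilon$ down to $\varepsilon_c(t)$, followed by a last step from $X_c$ to its envelope. The step starting at scale $\varepsilon'$ has these properties:

- Its sum over $\mathcal M$ has $m$ independent terms bounded by $1$, each with second moment $\lesssim\eta_j(\varepsilon')q_c(t)$, by (C7).
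- The logarithm of the number of choices of net points is $\lesssim\eta m_c/\eta_j(\varepsilon')$, by Lemma 1 and (C8).
- It is centred, except for the last step, whose total mean is $\lesssim B_c(t)$ by (C10).

Bernstein's maximal inequality bounds the expected maximum of each centred step, up to a power of $L$, by

$$
\sqrt{m\,\eta_j(\varepsilon')q_c(t)\cdot\frac{\eta m_c}{\eta_j(\varepsilon')}}+\frac{\eta m_c}{\eta_j(\varepsilon')}\le3B_c(t).
$$

Sum over steps and children, and integrate over $t$. By (C11), both the mean of $\sum U_{c\mu}$ and the expected maximum of its centred version are $\lesssim ms$.

The families $U_{c\mu}$ are independent over $(c,\mu)$, and $|U_{c\mu}|\le2s$. By (C7), $\mathbb EU_{c\mu}^2\lesssim\eta J_c^2$, so the total variance is $\lesssim ms^2$. Inequality (C1) now shows that the maximum of $\sum U_{c\mu}$ is $\lesssim ms$, except with probability $e^{-L^3m}$.

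Since $m\ge K_v/C$, there are only $e^{CLm}$ choices of $\mathcal M$, the scale and the rounding under $v$. A union bound proves (C9). ∎

### 4. The soma

Let $\varepsilon$ be the largest scale. For large $C_*$, property (a) gives $\Pr(S^\varepsilon(Z)\in I)\le0.6$. Fix a rounding and the net points at this scale. By Hoeffding's inequality, except with probability $e^{-P/50}$,

$$
S^\varepsilon(z^{\mu,\varepsilon})\notin I\quad\text{for at least }0.3P\text{ patterns}. \tag{C12}
$$

We have $1/\varepsilon\lesssim1$, and $d(\varepsilon_0)\lesssim d(K^{-1/2})$ because $\omega$ is non-decreasing. Hence

$$
K\bar d(\varepsilon)\le H_{\rm soma}(\varepsilon)\lesssim P_D .
$$

If $P\ge P_DL^C$ with $C$ large, (C12) therefore holds for all roundings and net points at once. By (C2), all the patterns in (C12) are exceptional at the soma. Property (c) then gives $P\lesssim P_D$, a contradiction for large $C$. This proves Theorem 1(i). ∎

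## Appendix D: Convex non-linearities

### 1. Upper bound

Every $e\in V$ equals $\Sigma^{1/2}w$ with $\|w\|_1\le\sqrt r$. Thus $\omega(1)\lesssim\sqrt r$, and $d(\varepsilon)\lesssim r/\varepsilon^2$ for $\varepsilon\le1$.

Use the rounding and the somatic envelope of Appendix C at the largest scale $\varepsilon$, so that $\eta=\varepsilon$. We are free to enlarge $\kappa$ before choosing $C_*$, and the exponents hidden below depend on neither. Let $\hat e_l\in V_\varepsilon$ be nearest to $e_l$, and put $\hat z_l=\langle\hat e_l,x_l\rangle$.

Assume $P\ge KrL^C$ with $C$ large compared with $C_*$. By Lemma 1, all but $o(P)$ patterns satisfy $\|z^\mu-\hat z^\mu\|_\infty\le L\varepsilon$. Also $S(z^\mu)\in I$ for every $\mu$, by (C2), and (C12) holds for $\hat z$. By (C5), storage then requires $s>0$, and $\Delta(z^\mu,\hat z^\mu)>\kappa s$ on at least $(0.3-o(1))P$ of these patterns.

We show that $|\Delta|>\kappa s$ on at most $0.2P$ of them. This statement is unchanged by the sign reversal of Appendix C.2, so we may take $g_l$ convex, with $g_l(0)=0$.

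Let $\phi_l=[g_l]_s$ and $t_l=\sup\{t:g_l(t+1/L)\le s\}$. Put $\phi_l^1(t)=\phi_l(\min(t,t_l))$ if $t_l\ge0$, and $\phi_l^1=0$ otherwise. Let $\phi_l^2=\phi_l-\phi_l^1$.

*The steep part.* The function $\phi_l^2$ is non-decreasing, with total increase at most $2s$. If $t_l\ge0$, it is constant below $t_l$. In either case $\pi_l\ge\Pr(Z_l>t_l+1/L)$. The contribution of the $\phi_l^2$ to $|\Delta|$ is at most

$$
\mathcal R=\sum_l\big(\phi_l^2(\hat z_l+L\varepsilon)-\phi_l^2(\hat z_l-L\varepsilon)\big).
$$

Gaussian tail estimates and (C4) give $\mathbb E\mathcal R\lesssim s\sum_l(\varepsilon\pi_l+\mathrm{negl})\lesssim s$.

*The smooth part.* By convexity, the slope of $\phi_l^1$ within $L\varepsilon$ of $\hat z_l$ is at most

$$
\sigma_l=L\,\phi_l\big((\hat z_l)_++2/L\big).
$$

A shift by $2/L$ changes the Gaussian density on $[0,L]$ by a bounded factor. So (C4) gives $\sum_l\mathbb E\sigma_l^2\lesssim s^2/\varepsilon$. On the patterns under consideration, the contribution of the $\phi_l^1$ is

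$$
\Delta^1=\sum_l\Big(\phi_l^1\big(\hat z_l+[z_l-\hat z_l]_{L\varepsilon}\big)-\phi_l^1(\hat z_l)\Big).
$$

For fixed directions the terms are independent. Their means are at most $s\cdot\mathrm{negl}$ in absolute value, because $z_l$ and $\hat z_l$ have the same law. Their second moments are at most $L^2\varepsilon^2\mathbb E\sigma_l^2$. Hence $\mathbb E|\Delta^1|\lesssim s$.

Fix the rounding and $\hat e$. Symmetrize with independent signs $\epsilon_\mu$, and apply contraction first to the absolute value and then to each branch. Taking suprema over directions within $\varepsilon$ of $\hat e$,

$$
\mathbb E\sup_e\frac1P\sum_\mu|\Delta^1_\mu|
\lesssim s+\frac1P\sum_l\mathbb E\sup_{e_l}\sum_\mu\epsilon_\mu\sigma_l^\mu\langle e_l-\hat e_l,x_l^\mu\rangle
\lesssim s+\sqrt{\frac rP}\sum_l(\mathbb E\sigma_l^2)^{1/2}\lesssim s .
$$

The middle step uses $\|w\|_1\le\sqrt r$ and a maximum over $n$ coordinates. The last uses Cauchy–Schwarz and $P\ge Kr/\varepsilon$.

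For $\kappa$ a large enough power of $L$, the statistic

$$
\sup_e\frac1P\sum_\mu\min\left(1,\frac{|\Delta^1_\mu|+\mathcal R_\mu}{\kappa s}\right)
$$

therefore has mean at most $0.1$. By bounded differences it is at most $0.2$, except with probability $e^{-P/50}$. A union bound over the $e^{o(P)}$ roundings and net points proves the upper bound in Theorem 3.

### 2. The linear neuron

Let $\Sigma$ be homogeneous. Put $G_l=P^{-1/2}\sum_\mu y^\mu x_l^\mu$ and $W_{li}=1+\mathbb 1\{(\Sigma^{1/2}G_l)_i>0\}$. Centre each branch with its threshold, and take $\theta_s=0$.

Given the $G_l$, the variable $\sqrt n\,y^\mu\sum_l\lambda_l^\mu$ is Gaussian with variance at most $4Kn\Lambda_1$ and mean $F/\sqrt P$, where $F=\sum_l\langle W_l,\Sigma^{1/2}G_l\rangle$. As a function of the $G_l$, $F$ has mean $Kn/\sqrt{2\pi}$ and Lipschitz constant at most $2\sqrt{Kn\Lambda_1}$. It therefore exceeds half its mean except with negligible probability.

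Since $r=n/\Lambda_1$, each pattern is misclassified with negligible probability when $P\le Kr/L^2$. A union bound completes the proof of Theorem 3. ∎
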